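\documentclass[11pt,letterpaper]{article}

\usepackage[vmargin=1.1in,hmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\scope}{\operatorname{sc}}
\newcommand{\card}[1]{\lvert #1 \rvert}
\setlist{itemsep=0.5ex}

\begin{document}

\begin{flushleft}
{\LARGE\bfseries Minimum-Weight Bases of Row-Sparse Matrices\\ in the Congested Clique\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\paragraph{Abstract.} We show that a minimum-weight row basis of a matrix with $n$ columns and $O(1)$ non-zero entries per row can be found deterministically in $O(1)$ rounds of the $n$-node congested clique. This holds over every field and for any number of rows, provided that entries and weights fit in $O(\log n)$ bits. MST is the special case of an incidence matrix. It follows that linear systems of this form can be solved exactly in constant rounds, and so can $k$-vertex-connectivity, generic rigidity in dimension $k$ and minimum-weight packing of $k$ spanning trees, for every constant $k$. The algorithm extends to every fixed constraint language with a finite Mal'tsev embedding. In contrast, we prove that black-box algorithms which rely only on a linear bound on the rank of subgraphs, as Korhonen's MST sparsification does, need $\Omega(\log\log n)$ rounds.

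\clearpage

\section{Introduction}

\paragraph{MST and sparsification.} In the \emph{congested clique}~\cite{lotker}, $n$ nodes work in synchronous rounds. In one round every pair of nodes may exchange a \emph{word} of $O(\log n)$ bits, and local computation is free. The complexity of minimum spanning tree (MST) in this model is settled. After the deterministic $O(\log\log n)$-round algorithm of Lotker et al.~\cite{lotker}, randomised algorithms reached $O(\log\log\log n)$~\cite{hegeman}, $O(\log^* n)$~\cite{gp} and $O(1)$ rounds~\cite{jn}, and finally Nowicki~\cite{nowicki} obtained $O(1)$ rounds deterministically.

Nowicki's algorithm has two ingredients. The first is the sparsification of Korhonen~\cite{korhonen}: partition the vertices into groups, and keep only a minimum spanning forest between each pair of groups. This takes the square root of the average degree in constant rounds, and on its own it gives an $O(\log\log n)$-round algorithm. It uses almost nothing about forests, and works in every matroid in which the edges on any $s$ vertices have rank $O(s)$. The second ingredient, which removes the $\log\log n$, is to contract connected components chosen according to vertex degrees. This one is specific to graph connectivity. It is therefore natural to ask whether constant round complexity is a peculiarity of MST, or is shared by the other problems to which Korhonen's argument applies.

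\paragraph{From forests to linear systems.} We show that it is shared by all sparse linear systems. Let $\F$ be a field and $V=\{1,\dotsc,n\}$, and let each $v\in V$ carry a variable $x_v\in\F^h$. An \emph{equation of arity $t$} is a condition
\[ \sum_{v\in U} a_v\cdot x_v=0\,,\qquad\text{where } U\subseteq V,\quad 1\le\card{U}\le t\quad\text{and}\quad a_v\in\F^h\,.\]
A \emph{basis} of a set of equations is a maximal linearly independent subset.

\begin{theorem}\label{thm:main}
Let $1\le h,t\le n$. Suppose that a set of weighted equations of arity $t$ is distributed arbitrarily among the $n$ nodes, and that each equation, together with its weight, is encoded in $w\ge t$ words. Then all nodes can learn a minimum-weight basis deterministically in $O\bigl(hwt^2\log(2ht)\bigr)$ rounds.
\end{theorem}

The bound depends neither on $n$ nor on the number of equations. The equations $x_u-x_v=0$ give Nowicki's theorem. The new difficulty begins with three scalar variables per equation, or with two vector variables. There are then no components to contract: eliminating variables makes the other equations longer, and with auxiliary variables every linear system can be written in this form.

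\begin{corollary}\label{cor:apps}
The following can be done deterministically in the congested clique.
\begin{enumerate}[label=(\alph*)]
\item Given a linear system in $n$ unknowns over any field, with at most $t$ unknowns per equation and with coefficients and right-hand sides of $O(\log n)$ bits, all nodes learn its solution set in $O(t^3\log 2t)$ rounds.
\item Given an $n$-vertex graph $G$ with $O(\log n)$-bit edge weights and $1\le k\le n$, all nodes learn each of the following in $O(k\log 2k)$ rounds:
\begin{enumerate}[label=(\roman*)]
\item a subgraph $H$ with at most $kn$ edges such that $H-C$ and $G-C$ have the same components for every set $C$ of fewer than $k$ vertices, and hence whether $G$ is $k$-vertex-connected;
\item whether $G$ is generically rigid in $\mathbb{R}^k$, and if so, a lightest minimally rigid spanning subgraph;
\item whether $G$ has $k$ edge-disjoint spanning trees, and if so, $k$ such trees of minimum total weight.
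\end{enumerate}
\end{enumerate}
\end{corollary}

We are not aware of an earlier constant-round algorithm, even a randomised one, for (a) with $t=3$ over $\F_2$, or for the problems in (b) with general constant $k$. A direct adaptation of Korhonen's algorithm gives $O(\log\log n)$ rounds (see Lemma~\ref{lem:grid}). The algebraic algorithms of Le~Gall~\cite{legall} also handle dense $n\times n$ matrices, but their round bound is $n^{1-2/\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent.

\paragraph{Beyond linear equations.} Our proof needs only a weak form of linearity. A \emph{Mal'tsev operation} on a set $D$ is a map $\mu\colon D^3\to D$ with $\mu(a,b,b)=\mu(b,b,a)=a$ for all $a,b\in D$. An example is $\mu(a,b,c)=ab^{-1}c$ in a group. A relation over $D$ is \emph{closed} if it is preserved by applying $\mu$ coordinatewise. Following Lagerkvist and Wahlstr\"om~\cite{lw}, we say that a finite set $\Gamma$ of relations over a domain $D_\Gamma$ has a \emph{finite Mal'tsev embedding} if there are a finite set $D\supseteq D_\Gamma$ and a Mal'tsev operation on $D$ such that every relation in $\Gamma$ consists of those tuples of some closed relation that lie over $D_\Gamma$.

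\begin{theorem}\label{thm:csp}
Fix $\Gamma$ with a finite Mal'tsev embedding. Given any set of constraints over $\Gamma$ on $n$ variables, distributed arbitrarily, all nodes can learn a subset of $O(n)$ constraints with the same solutions deterministically in $O(1)$ rounds. The constants depend on $\Gamma$.
\end{theorem}

This covers equations of bounded arity modulo any fixed integer, coset constraints of bounded arity over any fixed finite group, and NP-complete problems such as 1-in-3-SAT. Mal'tsev embeddings are the most general known method for showing that an equivalent subset of $O(n)$ constraints always exists~\cite{richness}.

\paragraph{Black-box sparsification.} The rank bound behind Korhonen's algorithm is not enough for these results. Call a matroid on the edges of $K_n$ \emph{sparse} if the edges inside any $s$ vertices have rank at most $4s$. In each round, a \emph{black-box algorithm} chooses $n^{O(1)}$ sets of at most $n\log n$ edges, based on all earlier answers, and is told the restriction of the matroid to each of them. It must finally output a spanning set of at most $n\log n$ edges. Korhonen's algorithm is of this kind, and it turns out to be optimal.

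\begin{theorem}\label{thm:lower}
A randomised black-box algorithm that succeeds with probability at least $1/2$ on every sparse matroid needs $\Omega(\log\log n)$ rounds.
\end{theorem}

This is a lower bound in the oracle model just described, not for unrestricted congested clique algorithms.

\paragraph{Techniques.} We proceed by induction on the arity. If many equations overlap in a set $K$ of variables and are otherwise disjoint, we cut them into the part inside $K$ and the part outside $K$. The parts are not consequences of the input. However, they become consequences once the variables in a small set are fixed, and the larger the overlapping family, the smaller this set can be. We sort the equations into levels by the size of such a family, and find a basis of all the parts with a single recursive call. From this basis we obtain $O(n)$ input equations modulo which level $j$ has rank only $O(n/2^j+1)$, for all $j$ at once. Level $j$ has at most $2^{O(j+1)}n$ equations, so constantly many of Korhonen's steps finish all levels in parallel.

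Several ingredients come from earlier work. Balancing density against rank at all scales in a geometric sum is the plan of Nowicki's algorithm~\cite{nowicki}, and we treat weights by the prefix reduction of Hegeman et al.~\cite{hegeman}. That many disjoint recovery sets force small dimension is familiar from locally decodable codes~\cite{kt}. We choose the small sets by the method of conditional expectations, as in~\cite{cps,cho}. The cutting of equations, and the recursion that it permits, take the place of contraction.

\section{Deterministic Sparsification of Linear Systems}\label{sec:main}

Let $N=hn$, and let logarithms be to base $2$. The set $U$ in the definition of an equation $e$ is its \emph{scope}, denoted $\scope(e)$. Coefficients are allowed to be zero. We break ties so that all weights are distinct.

\paragraph{Greedy bases.} A set $X$ of equations \emph{implies} $e$ if every solution of $X$ satisfies $e$, that is, if $e$ lies in the span of $X$. Two sets are \emph{equivalent} if they have the same solutions. Define
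\[ B(X\mid A)=\{e\in X : \text{$e$ is not implied by $A$ and the members of $X$ lighter than $e$}\}\,. \]
The \emph{greedy basis} $B(X)=B(X\mid\emptyset)$ is the minimum-weight basis of $X$. By induction on weight, every $e\in X$ is implied by $A$ and the members of $B(X\mid A)$ that are no heavier than $e$. In particular, replacing a subset $Y\subseteq X$ by $B(Y)$ does not change $B(X)$.

For an equation $e$ with coefficients $a_v$ and a non-empty set $K\subseteq\scope(e)$, the \emph{restriction} $e[K]$ is the condition
\[ \sum_{v\in K}a_v\cdot(x_v-y_v)=0 \]
on a pair $(x,y)$ of assignments. Taking $x-y$ as the unknown, we can treat $e[K]$ as an equation with scope $K$. Apart from this, we use only the following two evident properties.
\begin{enumerate}[label=(P\arabic*)]
\item Let $U\subseteq V$, and let $Y_0\subseteq Y_1\subseteq\dotsb\subseteq Y_m$ be sets of equations. If the projections of their solution sets onto $U$ are strictly decreasing, then $m\le\max(1,h\card{U})$.
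\item Let $e$ have scope $U$, let $x$ satisfy $e$, and let $\emptyset\ne K\subseteq U$.
\begin{enumerate}[label=(\alph*)]
\item If $y$ satisfies $e$ and agrees with $x$ on $U\setminus K$, then $(x,y)$ satisfies $e[K]$.
\item If $K\neq U$, $y$ satisfies $e$ and $(x,y)$ satisfies $e[K]$, then $(x,y)$ satisfies $e[U\setminus K]$.
\item If $(x,y)$ satisfies $e[U]$, or if $K\ne U$ and $(x,y)$ satisfies both $e[K]$ and $e[U\setminus K]$, then $y$ satisfies $e$.
\end{enumerate}
\end{enumerate}
By (P1), we have $\card{B(X)}\le h\card{U}$ whenever all scopes in $X$ lie inside $U$. In particular, $\card{B(X)}\le N$ for every $X$.

\paragraph{Communication.} In a \emph{step}, each node sends and receives $O(N)$ items of $O(w)$ words. Lenzen's deterministic routing protocol~\cite{lenzen} takes $O(1)$ rounds if every node is the source and the destination of at most $n$ words. A load of $Ln$ words then takes $O(L)$ rounds: divide the traffic of each pair of nodes into $L$ equal batches, and send the remainder of fewer than $L$ words directly. Thus a step takes $O(hw)$ rounds.

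Our procedures are run by \emph{groups} of $d\le n$ nodes, and disjoint groups work in parallel. A group has three primitives.
\begin{itemize}
\item It can sort up to $dN$ items and pack them $N$ to a node in $O(1)$ steps. Indeed, $M$ items on $d$ processors can be sorted deterministically in $O(\log M/\log(M/d+1))$ exchanges of $O(M/d)$ items per processor~\cite{goodrich}, and after padding we have $M=dN\le N^2$.
\item It can broadcast $O(N)$ items from one member in $O(1)$ steps. The items are divided into $d$ shares, and each member forwards one share to all members.
\item It can add up vectors of $O(n)$ one-word integers, one vector per member, in $O(1)$ rounds. Each member sums a $1/d$ fraction of the coordinates and announces the results.
\end{itemize}

\paragraph{Reducing the density.} To \emph{halve} a set of equations held by $\delta$ nodes, at most $N$ on each, we pair up the nodes and keep the greedy basis of each pair's equations, as in the filtering method of~\cite{filtering}. After this one step, $\lceil\delta/2\rceil$ nodes suffice. The next lemma is Korhonen's sparsification for arity $t$.

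\begin{lemma}\label{lem:grid}
Let $r\ge2$, and let each node of a group of size $d$ hold at most $N$ equations of arity $t$. In $O(t\log(tr))$ steps, the group can discard all but at most $\lfloor d^{1/r}\rfloor N$ equations without changing the greedy basis.
\end{lemma}

\begin{proof}
We maintain an integer $\delta$, initially $d$, such that at most $\delta N$ equations remain. We stop when $\delta\le d^{1/r}$.

Suppose that $\delta\ge(16t)^{2t}$. Let $q=\lfloor\delta^{1/t}\rfloor$, and partition $V$ into $q$ intervals of size at most $2n/q$. The \emph{cell} of an equation is the sequence of intervals containing the elements of its scope, padded to length $t$ by repetition. Sort the equations by cell onto $\delta$ nodes. Each node replaces its equations in each cell by their greedy basis, which has size at most $2tN/q$. Because of the sorting, at most $\delta+q^t\le2\delta$ pairs of a node and a cell occur. The number of equations left is thus at most
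\[ 4t\delta N/q\le 8t\,\delta^{1-1/t}N\le\tfrac12\,\delta^{1-1/(2t)}N\,, \]
and we may replace $\delta$ by $\lfloor\delta^{1-1/(2t)}\rfloor$. After $\lceil2t\ln r\rceil$ such iterations we have $\delta\le d^{1/r}$. If $\delta<(16t)^{2t}$ at some earlier point, then $O(t\log 2t)$ halvings give $\delta=1$.
\end{proof}

\paragraph{Splitting equations.} Now let $t\ge2$, and let $d$ nodes hold at most $N$ equations of arity $t$ each. An equation is \emph{full} if its scope has size exactly $t$, and \emph{short} otherwise. Sort the full equations by the smallest element of their scope, and place the short ones after them. A \emph{star} consists of all full equations at one node with a given smallest element. There are at most $n+d\le2n$ non-empty stars.

Replace every star by its greedy basis, and let $X$ be the set of all equations that remain. Put
\[ c=ht\qquad\text{and}\qquad \ell=ct\,. \]
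A subset of a greedy basis is its own greedy basis, so at most $c$ equations of a star now have the same scope.

\begin{definition}
Let $e$ be a full equation, and let $K$ be a non-empty proper subset of $\scope(e)$. A \emph{$K$-witness} for $e$ is a set $W$ of at most $c$ equations from the star of $e$, whose scopes all contain $K$, such that $\{f[K]:f\in W\}$ implies $e[K]$. Its \emph{petal} is $\bigcup_{f\in W}(\scope(f)\setminus K)$. We say that $e$ is \emph{$s$-splittable} if, for some $K$, there is a list of $s$ $K$-witnesses for $e$ with pairwise disjoint petals.
\end{definition}

A petal has at most $\ell$ elements. If the empty set is a witness, it may be repeated in the list. Since a star lies on a single node, splittability can be tested without communication.

\begin{lemma}\label{lem:sunflower}
For every integer $s\ge1$, all but at most $c\cdot t!\,(cs)^t$ equations of a star are $s$-splittable.
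\end{lemma}

\begin{proof}
Otherwise, the equations that are not $s$-splittable have more than $t!\,(cs)^t$ distinct scopes. The sunflower lemma~\cite{er} states that among more than $t!\,k^t$ distinct sets of size $t$ there are $k+1$ whose pairwise intersections all equal the same set $K$. Apply it with $k=cs$, and let $Z$ contain one equation that is not $s$-splittable for each of the $cs+1$ scopes obtained. The set $K$ is non-empty because the scopes in a star share an element. It is a proper subset of each scope because the scopes are distinct and have equal size.

Take a greedy basis of $\{f[K]:f\in Z\}$, in any order, and let $W_1\subseteq Z$ be the corresponding equations. Then $\card{W_1}\le h\card{K}\le c$. Remove $W_1$ from $Z$ and repeat, obtaining disjoint sets $W_1,\dotsc,W_s$. Some $e\in Z$ is never removed. Each $W_i$ is a $K$-witness for $e$, and the petals are pairwise disjoint by the choice of $Z$. Hence $e$ is $s$-splittable, a contradiction.
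\end{proof}

Let $J=\max(1,\lceil\log d\rceil)$, and for $1\le j\le J$ let
\[ p_j=2^{-2j-1}\qquad\text{and}\qquad s_j=h\ell\,p_j^{-\ell-1}\,. \]
The \emph{level} of a full equation is the largest $j\in\{1,\dotsc,J\}$ for which it is $s_j$-splittable, or $0$ if there is no such $j$. Short equations have level $J$. Let $X_j$ be the set of equations of level $j$, and let $d_j=\lceil\card{X_j}/N\rceil$.

For $j<J$, Lemma~\ref{lem:sunflower} gives $\card{X_j}\le 2nc\cdot t!\,(cs_{j+1})^t$, and here $\log(cs_{j+1})=O(\ell(j+1))$. We also have $d_J\le d\le2^J$. Hence there is a positive integer $b=O(ht^3)$, depending only on $h$ and $t$, such that
\begin{equation}\label{eq:size}
d_j\le2^{b(j+1)}\qquad\text{for all } 0\le j\le J\,.
\end{equation}

For each full equation $e$ of level $j\ge1$, fix a set $K_e$ and a list of $s_j$ $K_e$-witnesses with pairwise disjoint petals. The \emph{parts} of $e$ are $e[K_e]$ and $e[\scope(e)\setminus K_e]$. A short equation $e$ has the single part $e[\scope(e)]$, and equations of level $0$ have no parts. A part inherits the level of its equation.

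Let $X'$ be the collection of all parts. It has arity $t-1$ and size at most $2dN$. We give the parts new distinct weights so that \emph{parts of higher level are lighter}. Within a level we order them by the node and the position at which they are stored, so a weight takes $O(1)$ words and identifies the equation from which the part came. At every depth of the recursion, a part is described by one input equation, a subset of its scope and one such weight. It therefore always takes $O(w)$ words.

An equation of $X$ is \emph{active} if at least one of its parts lies in $B(X')$. There are at most $N$ active equations. We next choose witnesses for them whose petals cover few variables in total.

\begin{lemma}\label{lem:hit}
Once the group knows $B(X')$, it can choose in $O(\ell)$ rounds a witness $W_e$ from the list of each active full equation $e$ so that the following holds. For every $1\le j\le J$, the union $S_j$ of the petals chosen for equations of level at least $j$ has size at most $2^{-j}n$.
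\end{lemma}

\begin{proof}
Let $M=O(n^2)$ be a power of two with $M\ge\max(n,2^{2J+1})$. Embed $V$ in the field of $M$ elements, and number the elements of this field $0,\dotsc,M-1$. For a uniformly random polynomial $g$ of degree less than $2\ell$ over this field, the values $g(v)$ are uniform and $2\ell$-wise independent. Let $R_j=\{v\in V:g(v)<p_jM\}$. An active full equation of level $j$ \emph{fails} if none of its $s_j$ petals is contained in $R_j$.

The events that the individual petals lie in $R_j$ are pairwise independent, and each has probability at least $p_j^\ell$. By Chebyshev's inequality, the equation fails with probability at most $1/(s_jp_j^\ell)=p_j/(h\ell)$. Let $\varphi_j$ be the number of equations of level $j$ that fail, and let
\[ \Phi=\sum_{j=1}^J2^j\bigl(\card{R_j}+\ell\varphi_j\bigr)\,. \]
As at most $hn$ equations are active, we have
\[ \mathbb{E}\,\Phi\le\sum_{j=1}^J2^j\cdot2p_jn=\sum_{j=1}^J2^{-j}n<n\,. \]
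It suffices to find $g$ with $\Phi\le n$. Each active full equation of level $i$ then chooses a witness with petal inside $R_i$ if it can, and an arbitrary one from its list otherwise. This gives $\card{S_j}\le\sum_{i\ge j}(\card{R_i}+\ell\varphi_i)\le2^{-j}\Phi\le 2^{-j}n$.

Write $\Phi$ as a sum of $d$ functions of $g$, each known to one node. Every node accounts for its own equations, and the first node also accounts for the terms $2^j\card{R_j}$. The polynomial $g$ has $O(\ell\log n)$ bits. We fix them in $m=O(\ell)$ phases, at most $\log n$ bits at a time. In a phase, each node computes the conditional expectation of its function for each of the at most $n$ choices, and rounds it up to a multiple of $1/(dm)$. These numbers have $O(\log n)$ bits, since $h,t\le n$. The group adds them up in $O(1)$ rounds and takes the first choice with the smallest sum. The conditional expectation of $\Phi$ grows by at most $1/m$ per phase. At the end $\Phi<n+1$, and $\Phi$ is an integer.
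\end{proof}

Let $A_0\subseteq X$ consist of the active equations and the members of their chosen witnesses, and let $A=B(A_0)$. Then $\card{A_0}\le(c+1)N$ and $\card{A}\le N$. The main point of the construction is that this one set lowers the rank of all levels simultaneously.

\begin{lemma}\label{lem:rank}
For every $0\le j\le J$ and every $Y\subseteq X_j$, we have $\card{B(Y\mid A)}\le1+2^{-j}N$.
\end{lemma}

\begin{proof}
For $j=0$ this follows from $B(Y\mid A)\subseteq B(Y)$, so let $j\ge1$. Let $x$ and $y$ be solutions of $A$, and hence of $A_0$, that agree on $S_j$. We claim that
\begin{equation}\label{eq:claim}
\text{every equation of $X_j$ that is satisfied by $x$ is also satisfied by $y$.}
\end{equation}

First consider an active equation $e$ of level at least $j$. Both $x$ and $y$ satisfy it. If $e$ is short, then $(x,y)$ satisfies its part by (P2a). If $e$ is full, then each $f\in W_e$ is satisfied by $x$ and $y$ and has $\scope(f)\setminus K_e\subseteq S_j$, so $(x,y)$ satisfies $f[K_e]$ by (P2a). As $W_e$ is a witness, $(x,y)$ satisfies $e[K_e]$. By (P2b) it also satisfies the other part of $e$.

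Thus $(x,y)$ satisfies all members of $B(X')$ of level at least $j$. Every part of level $j$ is implied by members of $B(X')$ that are no heavier than it, and these have level at least $j$. Hence $(x,y)$ satisfies all parts of level $j$, and \eqref{eq:claim} follows from (P2c).

Now let $e_1,\dotsc,e_m$ be the members of $B(Y\mid A)$ in increasing order of weight. For $0\le i\le m$, let $\pi_i$ be the projection onto $S_j$ of the solution set of $A\cup\{e_1,\dotsc,e_i\}$. For each $i\ge1$, some assignment $y$ satisfies $A$ and $e_1,\dotsc,e_{i-1}$ but not $e_i$. Its projection lies in $\pi_{i-1}$, and by \eqref{eq:claim} it does not lie in $\pi_i$. So the projections are strictly decreasing, and (P1) gives $m\le\max(1,h\card{S_j})\le1+2^{-j}N$.
\end{proof}

\paragraph{The recursion.} Let $T(t)$ be a number of steps in which any group, holding at most $N$ equations of arity $t$ per node, can make their greedy basis known to all its members. We first solve a problem without weights.

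\begin{lemma}\label{lem:unweighted}
Let $t\ge2$. Suppose that $d$ nodes of a group of size $3d$ hold at most $N$ equations of arity $t$ each. In $T(t-1)+O(t\log(ht))$ steps, the group can learn an equivalent subset of at most $N$ equations.
\end{lemma}

\begin{proof}
The group does the following.
\begin{enumerate}
\item The $d$ nodes form the stars, and compute the levels, the witness lists and the parts locally.
\item They send the parts to the other $2d$ nodes, which compute $B(X')$ in $T(t-1)$ steps. The result is broadcast.
\item The $d$ nodes choose witnesses by Lemma~\ref{lem:hit}. This takes $O(ht^2)$ rounds, which is within the time allowed for $O(t)$ steps because $w\ge t$. They pack a copy of $A_0$ onto at most $c+1$ nodes, obtain $A$ by $O(\log c)$ halvings, and broadcast $A$.
\item Each non-empty level $X_j$ is moved to its own subgroup of $d_j$ nodes. There are enough nodes, since $\sum_jd_j\le d+J+1\le3d$. All subgroups apply Lemma~\ref{lem:grid} with $r=2b$, which takes $O(t\log(ht))$ steps. By \eqref{eq:size}, what remains of $X_j$ can be packed onto at most $2^{(j+1)/2}$ nodes of its subgroup.
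\item Each of these nodes replaces its set $Y$ by $B(Y\mid A)$. By Lemma~\ref{lem:rank}, the total number of equations left is at most
\[ 3d+\sum_{j\ge0}2^{(j+1)/2}\,2^{-j}N\le3d+5N\le 6N\,. \]
One node collects them, adds $A$, and broadcasts the greedy basis of the union.
\end{enumerate}
We have $A\subseteq X$, and every discarded equation is implied by $A$ and the equations kept. Hence the output is equivalent to the input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound $T(t)$ by induction. Let a group of $d$ nodes hold a set $X$ of equations, at most $N$ per node.

If $t=1$, sort $X$ by scope, and let each node keep the greedy basis of its equations on each variable. At most $(n+d)h\le2N$ equations remain, and one node can collect them. Hence $T(1)=O(1)$.

Let $t\ge2$ and $\delta=\lfloor d^{1/4}\rfloor$. Apply Lemma~\ref{lem:grid} with $r=4$, and sort the remaining equations by increasing weight into blocks $Y_1,\dotsc,Y_\delta$ of size at most $N$. If $\delta=1$, one node finishes the computation. Otherwise $3\delta^2\le\delta^4\le d$, so we can form $\delta$ disjoint subgroups of $3\delta$ nodes. For all $k\le\delta$ in parallel, broadcast $Y_k$ among the $k$th nodes of the subgroups.

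Subgroup $i$ applies Lemma~\ref{lem:unweighted} to $Y_1\cup\dotsb\cup Y_{i-1}$ and learns an equivalent set $Z_i$. Its $i$th node then knows
\[ B(Y_i\mid Z_i)=B(X)\cap Y_i\,. \]
These sets together form $B(X)$, which has size at most $N$ and can be collected and broadcast. Therefore $T(t)\le T(t-1)+O(t\log(ht))$, and so $T(t)=O(t^2\log(2ht))$.

For an arbitrary input, each node first replaces its own equations by their greedy basis. We then run the above with $d=n$, at a cost of $O(hw)$ rounds per step.
\end{proof}

\section{Applications}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
For (a), make the system homogeneous by multiplying the right-hand sides by a new unknown. To keep $n$ variables, take $h=2$ and let the new unknown be the second coordinate of $x_1$. The arity grows by at most one, and $w=O(t)$. The equations in a basis of the homogeneous system have the same solutions as the whole system, also when the new unknown is set to $1$.

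For (b), we assign to each edge $uv$ an equation with scope $\{u,v\}$ that is determined by $u$ and $v$. We apply Theorem~\ref{thm:main} with $h=k$, $t=2$ and $w=O(1)$, and let $H$ be the graph on $V$ formed by the resulting basis. It has at most $kn$ edges.

For (i), we use a specialisation of Kalai's hyperconnectivity matroid~\cite{kalai}. View $x_v\in\mathbb{Q}^k$ as a polynomial of degree less than $k$, and give the edge $uv$ the equation $x_u(v)=x_v(u)$. Let $\card{C}<k$, and suppose that an edge $uv$ of $G-C$ leaves the component $I$ of $H-C$ that contains $u$. Let $\psi(z)=\prod_{a\in C}(z-a)$. Set $x_a=\psi(a)\,\psi$ for $a\in I$, and $x_a=0$ for all other vertices $a$. Every edge of $H$ lies inside $I$, joins $I$ to $C$, or avoids $I$, and in each case its equation holds. However, $x_u(v)=\psi(u)\psi(v)\ne0=x_v(u)$. This contradicts the fact that $H$ is a basis.

For (ii), give the edge $uv$ the equation $(p_u-p_v)\cdot(x_u-x_v)=0$, where the coordinates of the points $p_v$ are independent indeterminates over $\mathbb{Q}$. A graph on $V$ is generically rigid in $\mathbb{R}^k$ if and only if its equations span those of the complete graph~\cite{ar}. So $G$ is rigid if and only if $H$ is, and in that case the bases are exactly the minimally rigid spanning subgraphs.

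For (iii), use the equation $a_{uv}\cdot(x_u-x_v)=0$, where the coordinates of the vectors $a_{uv}$ are independent indeterminates. A set of edges is then independent if and only if it can be partitioned into $k$ forests~\cite{whiteley}. So the trees exist if and only if $H$ has $k(n-1)$ edges, and in that case $H$ is a lightest union of $k$ such trees.
\end{proof}

\section{Sparsification of Mal'tsev Constraints}

Let $\mu$ be a Mal'tsev operation on a finite set $D$. A \emph{constraint} $e$ over $D$ consists of a non-empty scope $U\subseteq V$ and a closed relation $R\subseteq D^U$. An assignment $x\in D^V$ satisfies it if $x_U\in R$. Implication, equivalence and the sets $B(X\mid A)$ are defined through solution sets, as in Section~\ref{sec:main}. The remarks that follow their definition do not use linearity.

For $\emptyset\ne K\subseteq U$, we let a pair $(x,y)$ satisfy the restriction $e[K]$ if
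\[ (x_K,z)\in R\quad\text{and}\quad(y_K,z)\in R\qquad\text{for some } z\in D^{U\setminus K}\,. \]
This is a constraint over $D^2$ with scope $K$, where $\mu$ acts on $D^2$ coordinatewise. To see that it is closed, apply $\mu$ to the three tuples $z$ belonging to three given pairs.

\begin{lemma}\label{lem:maltsev}
Constraints over $D$ satisfy (P2), and they satisfy (P1) for every $h\ge\card{D}^2$.
\end{lemma}

\begin{proof}
Part (P2a), and the case of $e[U]$ in (P2c), hold by definition. So let $P=U\setminus K$ be non-empty, let $(x_K,x_P)\in R$, and suppose that $(x_K,z),(y_K,z)\in R$. If $y$ satisfies $e$, then $R$ contains
\[ \mu\bigl((x_K,z),(y_K,z),(y_K,y_P)\bigr)=(x_K,y_P)\,. \]
Hence $(x,y)$ satisfies $e[P]$, which proves (P2b). For (P2c), suppose instead that $(z',x_P),(z',y_P)\in R$ for some $z'\in D^K$. Then $R$ contains
\begin{align*}
\mu\bigl((y_K,z),(x_K,z),(x_K,x_P)\bigr)&=(y_K,x_P)\,,\quad\text{and therefore also}\\
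\mu\bigl((y_K,x_P),(z',x_P),(z',y_P)\bigr)&=(y_K,y_P)\,.
\end{align*}

Property (P1) follows from the signature argument of Bulatov and Dalmau~\cite{bd}, see also~\cite{lw}, which we recall. Solution sets and their projections are closed. The case $U=\emptyset$ is trivial, so order the elements of a non-empty set $U$. The \emph{signature} of a relation $R\subseteq D^U$ is the set of triples $(v,a,b)$ for which some $z,z'\in R$ agree before $v$ and have $z_v=a$ and $z'_v=b$. It has at most $\card{D}^2\card{U}$ elements, and it can only shrink when $R$ does. It therefore suffices to show that closed relations $R'\subseteq R$ with the same signature are equal.

Let $x\in R$. Then the signature is non-empty, and so is $R'$. Suppose that $y\in R'$ agrees with $x$ before $v$. The triple $(v,y_v,x_v)$ lies in the signature of $R$, so it also arises from some $z,z'\in R'$. Now $\mu(y,z,z')\in R'$ agrees with $x$ up to and including $v$. By induction, $x\in R'$.
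\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Replace each relation of $\Gamma$ by its closed extension over $D$. If a variable is repeated in a constraint, the induced relation on the distinct variables is still closed. A subset of the constraints that is equivalent over $D$ is also equivalent over $D_\Gamma$.

Let $t$ be the largest arity in $\Gamma$, and let $h=\card{D}^{2^t}$. We may assume that $h,t\le n$, since otherwise the input has constant size. Order the constraints arbitrarily and run the algorithm of Section~\ref{sec:main} with the restrictions defined above. At recursion depth $i\le t-1$ the domain has size $\card{D}^{2^i}\le\sqrt h$, so by Lemma~\ref{lem:maltsev} both (P1) and (P2) hold at every depth. A constraint is encoded by its scope and a table of constant size, so $w=O(1)$. The proofs of Section~\ref{sec:main} thus apply unchanged. After $O(1)$ rounds all nodes know the greedy basis, which is an equivalent subset of at most $hn$ constraints.
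\end{proof}

\section{A Lower Bound for Black-Box Sparsification}

We use a random partition matroid whose classes can only be discovered one at a time, an idea due to Karp, Upfal and Wigderson~\cite{kuw}. Here the classes are random graphs whose degrees decay doubly exponentially, which makes the matroid sparse.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n$ be large, let $\Delta_i=n^{5^{-i}}$, and let $L=\Theta(\log\log n)$ be the largest index with $\Delta_L\ge\log^2n$. Let $E_0$ be the edge set of $K_n$. For $1\le i\le L$, obtain $E_i$ by keeping each edge of $E_{i-1}$ independently with probability $\Delta_i/\Delta_{i-1}=\Delta_i^{-4}$, and let $E_{L+1}=\emptyset$. For $i\le L$, each edge lies in $E_i$ with probability $\Delta_i/n$.

Let $\beta_i=\lfloor n/\Delta_i^3\rfloor$. In the matroid $\mathcal{M}$, a set is independent if it has at most $\beta_i$ edges in the class $E_i\setminus E_{i+1}$ for every $0\le i\le L$.

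We first show that $\mathcal{M}$ is sparse with probability $1-o(1)$. For $1\le i\le L$ and $1\le s\le n/\Delta_i^3$, the probability that some $s$ vertices contain $2s$ edges of $E_i$ is at most
\[ \Bigl(\frac{\mathrm{e}n}{s}\Bigr)^{s}\Bigl(\frac{\mathrm{e}s}{4}\Bigr)^{2s}\Bigl(\frac{\Delta_i}{n}\Bigr)^{2s}=\Bigl(\frac{\mathrm{e}^3s\Delta_i^2}{16n}\Bigr)^{s}\le\Bigl(\frac{2}{\Delta_i}\Bigr)^{s}\,. \]
The sum over all $s$ and $i$ is $O(L/\log^2n)=o(1)$. Suppose that none of these events occurs, and consider any $s\ge1$ vertices. The classes with $n/\Delta_i^3\ge s$ all lie in $E_i$ for the smallest such $i$, which is positive, so together they have fewer than $2s$ edges on these vertices. The other classes have total rank at most $2s$, because $n/\Delta_i^3$ at least doubles when $i$ increases by one. Hence the rank is at most $4s$.

Now consider an algorithm with $L-1$ rounds, and fix its random bits. Regard its output as a query made in round $L$. Let $\mathcal{M}_i$ be obtained from $\mathcal{M}$ by dropping the limits on the classes inside $E_i$. It is determined by $E_0,\dotsc,E_i$. In an auxiliary run, we answer the queries of round $i$ according to $\mathcal{M}_i$. If the answers ever fit no sparse matroid, we may assume that all later queries are empty.

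In the auxiliary run, a query $Q$ of round $i$ depends only on $E_0,\dotsc,E_{i-1}$. Given these sets, $\card{Q\cap E_i}$ is binomial with mean at most $n\log n/\Delta_i^4\le\beta_i/6$. By the Chernoff bound,
\[ \Pr\bigl[\card{Q\cap E_i}\ge\beta_i\bigr]\le2^{-\beta_i}\le2^{-\lfloor n^{2/5}\rfloor}\,. \]
So with probability $1-o(1)$, every query $Q$ of every round $i\le L$ has $\card{Q\cap E_i}<\beta_i$. As $\beta_i\le\beta_{i+1}\le\dotsb\le\beta_L$, the matroids $\mathcal{M}$ and $\mathcal{M}_i$ then agree on $Q$. By induction on the rounds, the true run coincides with the auxiliary run.

In particular, the output contains fewer than $\beta_L$ edges of $E_L$. On the other hand, $\card{E_L}$ is binomial with mean $(n-1)\Delta_L/2$, so $\card{E_L}\ge n\ge\beta_L$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, the matroid is sparse and the output does not span it. Averaging over the random bits of the algorithm gives a sparse matroid on which it succeeds with probability $o(1)$.
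\end{proof}

\end{document}
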